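# Exact Generalized Circulations in Polynomial Time When Gains Are Given by Their Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *compact representation* of a generalized network each gain is specified by its logarithm, so a short input can describe multipliers with exponentially many digits. Goldberg, Plotkin and Tardos left the complexity of this representation open in 1988. We give a deterministic polynomial-time algorithm that finds an exact optimal circulation when the logarithms are integers to a fixed base $d^{1/q}$, where $d$ and $q$ are integers. This covers whole decibels. Arcs may have costs, and the costs and the finite capacities may also be compact.

The result follows from an algorithm for linear programs with bounded variables and two nonzeros per column that sees its input only through the signs of explicitly written polynomials. When the gains are powers of an integer base, the optimal profit can be compared with a threshold in randomized polynomial time. With three nonzeros per column and base 2, compact linear programming is polynomial-time equivalent to finding the sign of a compact determinant. This last result uses the recent algorithm for maximum-norm contractions.

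*Keywords*: Generalized flow, linear programming, succinct numbers, central path.

## 1 Introduction

Suppose that power is sent through a network of lines and amplifiers, each rated in decibels. A rating of $a$ means that the flow is multiplied by $10^{a/10}$. The operator wants to collect as much power as possible or, if the lines charge for their use, to maximize profit. This is the generalized circulation problem, except that the input lists the logarithms of the gains. Goldberg, Plotkin and Tardos [GPT88] called this the *compact representation*. They pointed out that neither their algorithms nor general linear programming methods solve it in polynomial time. They left this question open, together with the extension of their methods to costs.

They also linked the question to strongly polynomial algorithms, and these have since been found. Végh [Vég17] and Olver and Végh [OV20] treated the problem without costs. For the problem with costs, Wayne [Way02] gave a combinatorial polynomial algorithm, and Dadush, Koh, Natura, Olver and Végh [DKN+24, DKN+26] gave a strongly polynomial one. General linear programming was settled recently [Ope26, LTF26].

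A strongly polynomial algorithm, however, pays one unit for an operation on numbers that here have exponentially many digits. By itself it yields only a reduction to PosSLP, the problem of finding the sign of an integer given by an arithmetic circuit [ABKM09]. Rounding the numbers does not help either. If a node receives $1+2^{-a}$ units and spends one, the remainder may enter an arc of gain $2^{2a}$ and dominate the profit. We know of no earlier polynomial algorithm for the compact representation. The algorithm of [OV20] keeps its relabeled flows integral and may be adaptable when there are no costs, but we have not seen such an analysis.

In this paper we answer the question, with costs included. For every fixed base $d^{1/q}$ and integer logarithms, we find an exact optimal circulation and optimal prices in deterministic polynomial time (Corollary 5.5). Capacities are assumed finite. Each number in the output is a quotient of two short sums of compact numbers.

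The underlying theorem does not depend on a number system. A linear program with bounded variables and two nonzeros per column can be solved by a polynomial-time algorithm that only writes down polynomials in the data, monomial by monomial, and asks for their signs (Theorem 5.4). On ordinary rational input this recovers the strongly polynomial bound of [DKN+24], with a large exponent that we do not try to reduce.

Two further results complete the picture. First, the optimal profit is a sum of many fractions and need not be a short quotient. For gains that are powers of an integer base, we compare it with a threshold in randomized polynomial time (Theorem 6.1). Second, in base 2, programs with three nonzeros per column are equivalent to determinant signs (Theorem 7.2). A deterministic polynomial algorithm for them would therefore derandomize identity testing for symbolic determinants.

Our algorithm follows the central path, but it never stores a feasible point. It stores a basis and a unit of measure, or *label*, for each variable. In the right units, short moves along the path need only a few digits. Long moves multiply labels by data-dependent factors, and these products would soon be too long to expand. The main new step avoids this: before a long move, we replace each label by a single coordinate of some basic solution. Every number that the algorithm handles is then a rational multiple of a product of boundedly many tableau entries and starting values, or their inverses.

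The method owes much to earlier work. Long steps along straight parts of the central path are due to Vavasis and Ye [VY96]. Their analysis by polarized intervals is due to Allamigeon, Dadush, Loho, Natura and Végh [ADL+25]; see also [DKK26]. That generalized flows have few such intervals was discovered in [DKN+24], and we include a short proof of a weaker bound. The paper [DKN+26] controls the size of iterates by expressing them through vertices. This bounds their length in terms of the ordinary encoding of the input, which is exponential for us. Algorithms restricted to sign tests were studied in [ABGJ14], and accurate computation with long exponents in [Dem02].

Section 2 gives definitions and background. Section 3 introduces labels. Section 4 presents the algorithm for general linear programs, and Section 5 applies it to two nonzeros per column. Section 6 treats the optimal value, and Section 7 treats general compact programs. Section 8 lists open questions.

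## 2 Definitions and Background

For positive numbers we write $a\approx_\rho a'$ if $a/\rho\le a'\le\rho a$. This notation, and products and quotients of vectors, are applied coordinatewise.

### 2.1 Generalized Circulations with Costs

We are given a directed graph without loops, one of whose nodes is the *source*. Each arc $e$ has a finite capacity $u_e>0$, a gain $\gamma_e>0$ and a cost $c_e$. When $x_e\in[0,u_e]$ units enter $e$, then $\gamma_ex_e$ units leave it. Flow is conserved at all nodes but the source. The *profit* is a given price times the excess at the source, minus $\sum_e c_ex_e$. Absorbing the price into the costs, we obtain a special case of

$$\min\ c^Tx,\qquad Ax=b,\quad 0\le x\le u, \tag{1}$$

where $A$ is an $n\times m$ matrix with at most two nonzeros per column. *Prices* $y$ prove that a feasible $x$ is optimal if $x_e=0$ whenever $c_e>A_e^Ty$, and $x_e=u_e$ whenever $c_e<A_e^Ty$.

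### 2.2 Sign Tests and the Compact Representation

A *sign test* takes an integer polynomial, given as a list of monomials, and returns its sign at the input numbers. The time needed to write the polynomial is charged to the algorithm.

Fix integers $d\ge2$ and $q\ge1$, and let $\omega=d^{1/q}$. A *compact number* is a number $r\omega^a$, where the rational $r$ and the integer $a$ are written in binary. A *compact sum* is an explicit sum of compact numbers. Decibels correspond to $d=q=10$, and a larger $q$ allows a fixed number of decimal places.

**Lemma 2.1** *The sign of a compact sum can be found in polynomial time.*

*Proof*: The case $q=1$ is known [CKS99]. Clear denominators, let $W$ be the sum of the absolute values of the coefficients, and apply Horner's rule from the highest power down. If a multiplication by a power of $d$ would make the running integer exceed $W$ in absolute value, stop, since the remaining terms cannot change its sign. Until then the running integer is at most $2W$ in absolute value.

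For $q>1$ write the sum as $\sum_{k<q}\omega^kS_k$, where the $S_k$ are compact sums in base $d$. By Tarski's quantifier elimination, its sign is determined by the signs of a fixed finite list of integer polynomials in $S_0,\dots,S_{q-1}$. Each of these expands to a compact sum of polynomial length in base $d$. ▮

### 2.3 Bases and the Central Path

In Sections 2.3 through 5.1 we consider the standard form

$$\min\ c^Tx,\qquad Ax=b,\quad x\ge0, \tag{2}$$

where $A$ has $m$ columns and full row rank $n$, with $1\le n<m$. A *primal solution* satisfies $Ax=b$, and a *dual solution* is a vector $s=c-A^Ty$. Solutions are *feasible* if they are nonnegative. The difference of two primal solutions is orthogonal to the difference of two dual solutions.

For a basis $I$, let $x^I$ and $s^I$ be the basic primal and dual solutions, and let $t_{ij}=(A_I^{-1}A)_{ij}$ for $i\in I$, $j\notin I$. The numbers $t_{ij}$, $x^I_i$ and $s^I_j$ are the *tableau entries*. The primal and dual solutions are exactly the vectors with

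$$x_i=x^I_i-\sum_{j\notin I}t_{ij}x_j\quad(i\in I),\qquad s_j=s^I_j+\sum_{i\in I}t_{ij}s_i\quad(j\notin I). \tag{3}$$

A basis is *optimal* if $x^I,s^I\ge0$.

**Lemma 2.2** *Suppose that $A$ has at most two nonzeros per column. Each tableau entry is a quotient of two polynomials in the entries of $A,b,c$, with $O(n)$ terms and degree $O(n)$. They can be written down in polynomial time. The denominator of $x^I_i$ has at most two terms and involves only $A$.*

*Proof*: Consider the bipartite graph of the nonzeros of $A_I$. Each component has $k$ rows, $k$ columns and at most $2k$ edges, for some $k$, so it contains at most one cycle. Hence each of its subgraphs has at most two perfect matchings, and every minor of the corresponding block has at most two terms. Now apply Cramer's rule to the blocks. The entries $t_{ij}$ and $x^I_i$ involve one block, and $s^I_j$ involves at most two. ▮

We call (2) *regular* if it has strictly positive primal and dual solutions, and $x^I_i\ne0$, $s^I_j\ne0$ for all bases $I$ and all $i\in I$, $j\notin I$. For each $\mu>0$ a regular program has a unique feasible pair with $x_k(\mu)s_k(\mu)=\mu$ for all $k$. These pairs form the *central path*. The point $x(\mu)$ minimizes $c^Tx/\mu-\sum_k\ln x_k$ over the positive primal solutions.

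**Lemma 2.3** *If $x$ and $s$ are feasible and $x_ks_k\approx_2\mu$ for all $k$, then $x\approx_{6m}x(\mu)$.*

*Proof*: By orthogonality, $x^Ts(\mu)+x(\mu)^Ts=x^Ts+m\mu\le3m\mu$. Therefore $x_k\le3mx_k(\mu)$, and $x_k(\mu)s_k\le3m\mu\le6mx_ks_k$. ▮

## 3 Labels and Equivalent Problems

In [GPT88] a label changes the unit of measure at a node. We attach labels to the variables instead. Throughout Sections 3 and 4 the program is regular and $A$ is arbitrary.

### 3.1 Relabeling

A *labeling* is a pair $(\mu,w)$ with $\mu>0$ and $w\in\mathbf R^m_{>0}$. The relabeled program has primal variables $\xi=x/w$ and dual variables $\sigma=sw/\mu$. Its tableau is

$$\tilde t_{ij}=t_{ij}w_j/w_i,\qquad \tilde x_i=x^I_i/w_i,\qquad \tilde s_j=s^I_jw_j/\mu.$$

The labeling is *$\rho$-central* if $w\approx_\rho x(\mu)$. For $w=x(\mu)$ we write $\bar t,\bar x,\bar s$ and speak of the *central tableau*. In that case the all-ones vector $\mathbf 1$ is both a primal and a dual solution.

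The *volume* of a basis $I$ is $|\det A_I|\prod_{i\in I}w_i$. The basis is *$\rho$-balanced* if all $|\tilde t_{ij}|\le\rho$ (cf. [Knu85]). Exchanging $i$ for $j$ multiplies the volume by $|\tilde t_{ij}|$. More generally, the ratio of the volume of any basis to that of $I$ is the absolute value of a minor of $\tilde t$. So for $\rho\ge1$, a $\rho$-balanced basis has volume within a factor $(n\rho)^n$ of the maximum.

**Lemma 3.1** *Let the labeling be $\rho$-central and let $I$ be $\rho$-balanced. Then $x(\mu)/w$ and the central tableau can be computed with absolute error $2^{-\ell}$ in time polynomial in $m$, $\ell$ and $\log\rho$. The data are used only to compare entries of the relabeled tableau with rational numbers.*

*Proof*: Applying (3) to the central point gives $|\tilde x_i|,|\tilde s_j|\le m\rho^2$. Thus bisection finds the relabeled tableau to any required precision.

Use (3) to regard $\xi$ as a function of its nonbasic coordinates. The point $x(\mu)/w$ minimizes $\sum_{j\notin I}\tilde s_j\xi_j-\sum_k\ln\xi_k$, and its coordinates lie in $[1/\rho,\rho]$. Replace $-\ln$ to the left of $1/(4\rho)$ by its tangent at that point. The resulting function is convex, is defined everywhere, and has the same minimizer. Its Lipschitz constant is polynomial in $m$ and $\rho$. On the cube $[1/(2\rho),2\rho]^{m-n}$ it is strongly convex with modulus $(2\rho)^{-2}$. The ellipsoid method [GLS88, Section 4.3] minimizes it to any additive accuracy in polynomial time, and strong convexity turns this into an approximation of the minimizer. ▮

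### 3.2 Splits

Fix $\mu$, a basis $I$, and a partition $(B,N)$ of the columns. The *rising* entries of the central tableau are

$$\bar t_{ij}\ \ (i\in N,\ j\in B),\qquad \bar x_i\ \ (i\in N),\qquad \bar s_j\ \ (j\in B).$$

The *falling* entries are the $\bar t_{ij}$ with $i\in B$, $j\in N$. If we multiply $\mu$ and the labels in $N$ by $\theta$, then the rising entries are divided by $\theta$, the falling entries are multiplied by $\theta$, and the others do not change.

The partition is a *$\delta$-split* if all rising and falling entries are at most $\delta$ in absolute value. We let $\lambda$ be the largest absolute value of a rising entry, or 0 if there is none. We fix $\varepsilon=1/(100m^2)$.

**Lemma 3.2** *Let $(B,N)$ be an $\varepsilon$-split and let $0\le\theta\le1$. With labels $x(\mu)$, there are primal and dual solutions $\xi,\sigma$ such that*

$$|\xi_k-1|\le m\varepsilon,\quad|\sigma_k-\theta|\le m\lambda\quad(k\in B),$$
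$$|\xi_k-\theta|\le m\lambda,\quad|\sigma_k-1|\le m\varepsilon\quad(k\in N).$$

*Proof*: Set the nonbasic $\xi_j$ to 1 on $B$ and to $\theta$ on $N$, and use $\bar x_i-\sum_j\bar t_{ij}=1$. For basic $i$, with sums over nonbasic $j$, we get

$$\xi_i=1+(1-\theta)\sum_{j\in N}\bar t_{ij}=\theta+(1-\theta)\Big(\bar x_i-\sum_{j\in B}\bar t_{ij}\Big).$$

The first expression gives the bound for $i\in B$, and the second gives the bound for $i\in N$. Similarly, set the basic $\sigma_i$ to $\theta$ on $B$ and to 1 on $N$. For nonbasic $j$, with sums over basic $i$,

$$\sigma_j=1-(1-\theta)\sum_{i\in B}\bar t_{ij}=\theta+(1-\theta)\Big(\bar s_j+\sum_{i\in N}\bar t_{ij}\Big).$$

These give the bounds for $j\in N$ and $j\in B$, respectively. ▮

Let $\Pi$ be the orthogonal projection onto the row space of $A\,\mathrm{diag}(x(\mu))$, and let $p=\Pi\mathbf 1$. We write $\mathbf 1_B$ for the indicator vector of $B$.

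**Lemma 3.3** *Let $(B,N)$ be an $\varepsilon$-split.*

1. *We have $\|p-\mathbf 1_B\|_2\le1/50$.*
2. *If $\lambda=0$, then $I$ is optimal.*
3. *If $0<4m\lambda\le\theta\le1$, then $x(\theta\mu)\approx_{8m}(x_B(\mu),\theta x_N(\mu))$.*

*Proof*: For the first claim, take $\xi,\sigma$ from Lemma 3.2 with $\theta=0$. Since $\Pi(\mathbf 1-\xi)=0$ and $\Pi(\mathbf 1-\sigma)=\mathbf 1-\sigma$,

$$p-\mathbf 1_B=\Pi(\xi-\mathbf 1_B)-(\mathrm{Id}-\Pi)(\sigma-\mathbf 1_N).$$

The norm of this vector is at most $2m^{3/2}\varepsilon$.

If $\lambda=0$, regularity forces $I=B$. Then every $\bar t_{ij}$ is falling, so $\bar x_i=1+\sum_j\bar t_{ij}>0$ and $\bar s_j=1-\sum_i\bar t_{ij}>0$.

For the third claim, Lemma 3.2 gives positive solutions with $\xi_k\sigma_k\approx_2\theta$ and $\xi\approx_{4/3}\mathbf 1_B+\theta\mathbf 1_N$. Apply Lemma 2.3. ▮

### 3.3 Anchors

The next lemma lets the algorithm discard the history of its labels. Its proof combines the expression of a least squares solution as an average of basic solutions [BT90] with greedy column removal (cf. [AB13]).

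**Lemma 3.4** *Let $I$ be 3-balanced for the labels $x(\mu)$, and let $(B,N)$ be an $\varepsilon$-split. Suppose that the central tableau is known to $O(m\log m)$ bits, with a sufficiently large constant. For each column $k$ we can find, in polynomial time, a basis $J$ and a rational $r>0$ such that*

$$r|x^J_k|\approx_2x_k(\mu)\ \text{ if }k\in B,\qquad r|s^J_k|\approx_2s_k(\mu)\ \text{ if }k\in N.$$

We call the left-hand side the *anchor* of $k$ and denote it by $a_k$.

*Proof*: Let $k\in B$. The relabeled primal equations are $D\xi=\bar x$, where $D=[\mathrm{Id}\ \ \bar t\,]$. Since $\bar x=D\mathbf 1$, we have $p_k=D_k^T(DD^T)^{-1}\bar x$. Let $D'$ be $D$ with column $k$ replaced by $\bar x$. For a set $S$ of columns that contains $k$, define

$$f(S)=\sum_{k\in J\subseteq S,\ |J|=n}\det D_J\det D'_J=\det(D'_SD_S^T)-\det(D_{S-k}D_{S-k}^T).$$

The equality is the Cauchy–Binet formula, and it shows that $f$ is computable in polynomial time. By the formula for the determinant of a rank-one update, the value of $f$ on the set of all columns is $p_k\det(DD^T)$. This is at least $0.9$, by Lemma 3.3 and because $DD^T\succeq\mathrm{Id}$.

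If $|S|>n$, then $\sum_{j\in S-k}f(S-j)=(|S|-n)f(S)$. Starting with all columns, repeatedly delete the $j\ne k$ that maximizes $f(S-j)$. We reach an $n$-element set $J$ and lose a factor of at most $\binom{m-1}{n-1}$ on the way.

We carry this out on the rational approximations of $D$ and $\bar x$, for which the initial value is at least $0.8$. It yields $\det D_J\det D'_J\ge2^{-m}$. All entries are $O(m)$, so both determinants are at most $2^{O(m\log m)}$ in absolute value. Hence both are at least $2^{-O(m\log m)}$, and at the stated precision they are within one percent of their true values. In particular $J$ is a basis. By Cramer's rule their true ratio is $x^J_k/x_k(\mu)$, which gives $r$.

For $k\in N$ apply the same argument to the dual equations $[-\bar t^{\,T}\ \ \mathrm{Id}]\sigma=\bar s$. The projection of $\mathbf 1$ onto their row space is $\mathbf 1-p$, and their basic solutions are the vectors $s^J/s(\mu)$. ▮

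## 4 Algorithm Split

The algorithm maintains a $100m^2$-central labeling and a $100m^2$-balanced basis. In this section we assume that such a starting pair is given. Figure 1 shows one iteration.

> **Step 1** Multiply each label by a rational number so that the labeling becomes 1.1-central. While some $|\tilde t_{ij}|>2$, replace $I$ by $I-i+j$. If $I$ is optimal, halt.
>
> **Step 2** Compute $p$ with error at most $1/10$ in each coordinate. Let $B$ be the set of coordinates whose computed value exceeds $1/2$, and let $N$ be its complement. Test $(B,N)$, accepting every $\varepsilon/2$-split and only $\varepsilon$-splits. If it is rejected, go to Step 4.
>
> **Step 3** Compute the anchors. Let $\nu$ be the largest of the numbers $a_i|t_{ij}|a_j$, $\ a_i|x^I_i|$, $\ a_j|s^I_j|$, where $i\in I\cap N$ and $j\in B\setminus I$. Set $\mu=16m\nu$. Then set $w_k=a_k$ for $k\in B$, and $w_k=\mu/a_k$ for $k\in N$.
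>
> **Step 4** Set $\mu=\mu/2$.

Figure 1: One iteration of Algorithm Split.

### 4.1 Analysis of One Iteration

An *atom* is the absolute value of a nonzero tableau entry of some basis, or one of the numbers in the starting labeling. A *term of degree $k$* is a positive rational times a product of at most $k$ atoms or inverses of atoms. The algorithm stores $\mu$ and the labels as terms, without evaluating them. A *comparison* asks for the sign of a tableau entry, or compares a term of degree 9 with 1.

**Lemma 4.1** *Suppose that Step 3 changes $\mu$ to $\mu'$. Then $0<\mu'\le\mu$, and the new labeling is $16m$-central, with $I$ being 12-balanced. Moreover, in the central tableau of $I$ at $\mu'$, all $|\bar t_{ij}|\le200m^2$, and some rising entry exceeds $10^{-4}m^{-3}$ in absolute value.*

*Proof*: After Step 1, $I$ is 3-balanced for $x(\mu)$, so Lemma 3.4 applies. Since $I$ is not optimal, $\lambda>0$. In absolute value, the three kinds of rising entries equal

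$$s_i(\mu)|t_{ij}|x_j(\mu)/\mu,\qquad s_i(\mu)|x^I_i|/\mu,\qquad x_j(\mu)|s^I_j|/\mu.$$

Thus $\nu\approx_4\lambda\mu$, and $\theta=\mu'/\mu$ satisfies $4m\lambda\le\theta\le64m\lambda<1$.

By Lemma 3.3, the labeling $(\mu',w')$ with $w'=(x_B(\mu),\theta x_N(\mu))$ is $8m$-central. For this labeling $I$ is 3-balanced, and the largest rising entry is $\lambda/\theta\ge1/(64m)$. The labels chosen in Step 3 are within a factor 2 of $w'$. Passing from $w'$ to $x(\mu')$ changes each entry by a factor of at most $64m^2$. All claims follow. ▮

**Lemma 4.2** *The algorithm maintains its invariant and uses the data only through comparisons. Its first $k$ iterations take time polynomial in $m$ and $k$.*

*Proof*: Lemma 2.3 gives $x(\mu/2)\approx_{6m}x(\mu)$. With Lemma 4.1 this proves the invariant.

Lemma 3.1 implements the relabeling in Step 1 with rationals of $O(\log m)$ bits. Each pivot doubles the volume, which starts within a factor $m^{O(n)}$ of the maximum, so there are $O(n\log m)$ pivots. Lemma 3.1 then gives the central tableau to any polynomial precision. This suffices for Step 2, because $DD^T\succeq\mathrm{Id}$, and for Lemma 3.4.

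Anchors have degree 1. After Step 3, therefore, $\mu$ has degree 3 and each label has degree 4, whatever their degrees were before. The other steps change only the rational factors, and add $O(\log m)$ bits to them. So the nonzero entries of the relabeled tableau are, up to sign, terms of degree 9. Finding $\nu$ needs only degree 6. ▮

### 4.2 Bounding the Number of Iterations

An interval of values of $\mu$ is *$\rho$-polarized* if there are a partition $(B,N)$ and a positive vector $\hat w$ such that $x(\mu)\approx_\rho(\hat w_B,\mu\hat w_N)$ throughout the interval.

Fix such an interval. For the labels $(\hat w_B,\mu\hat w_N)$, the volume of a basis $J$ is a constant times $\mu^{|J\cap N|}$. The maximum volume $\Omega(\mu)$ is thus the maximum of at most $n+1$ monomials. Cut the interval into at most $n+1$ *pieces*, on each of which $\Omega$ is a single monomial. Put

$$\Delta=(200nm^2\rho^2)^n,\qquad\Gamma=10^4m^4\rho^2\Delta.$$

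A point $\mu$ of a piece is *deep* if $[\mu/\Gamma,\mu\Gamma]$ lies in that piece.

**Lemma 4.3** *If $\mu$ is deep and $I$ is $200m^2$-balanced for $x(\mu)$, then $(B,N)$ is a $10^{-4}m^{-3}$-split.*

*Proof*: Let $\Omega$ have exponent $h$ on the piece, and let $J$ be a basis with $|J\cap N|\ne h$. The monomial of $J$ is at most $\Omega$ at both $\mu/\Gamma$ and $\mu\Gamma$, so it is at most $\Omega(\mu)/\Gamma$ at $\mu$. With labels $x(\mu)$, the volume of $J$ is therefore at most $\rho^n\Omega(\mu)/\Gamma$.

Since $I$ is balanced, its volume is at least $\rho^n\Omega(\mu)/\Delta$. Hence $|I\cap N|=h$. A pivot on a rising or falling $\bar t_{ij}$ changes $|I\cap N|$, so every such entry is at most $\Delta/\Gamma$ in absolute value.

Now let $\xi=x(\mu/\Gamma)/x(\mu)$ and $\sigma=s(\mu/\Gamma)/s(\mu)=1/(\Gamma\xi)$. By polarization, $\xi_B$ and $\sigma_N$ are at most $\rho^2$, while $\xi_N$ and $\sigma_B$ are at most $\rho^2/\Gamma$. By (3),

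$$\bar x_i=\xi_i+\sum_{j\notin I}\bar t_{ij}\xi_j,\qquad\bar s_j=\sigma_j-\sum_{i\in I}\bar t_{ij}\sigma_i.$$

For $i\in N$ and $j\in B$, respectively, each summand is at most $\rho^2\Delta/\Gamma$ in absolute value. There are at most $m$ summands, and $m\rho^2\Delta/\Gamma=10^{-4}m^{-3}$. ▮

**Theorem 4.4** *Let (2) be regular, and let a $100m^2$-central labeling with a $100m^2$-balanced basis be given. If $(0,\infty)$ is the union of $K$ intervals that are $\rho$-polarized, then Algorithm Split finds an optimal basis in $O(Kn^2\log(m\rho))$ iterations. It uses the data only through comparisons, and its running time is polynomial in $m$, $K$ and $\log\rho$.*

*Proof*: Suppose that an iteration starts at a deep point and does not halt. By Lemmas 4.3 and 3.3, Step 2 finds and accepts the partition of the polarized interval. By Lemmas 4.1 and 4.3, the value $\mu'$ produced in Step 3 is not a deep point of the same piece. The deep points of a piece form an interval, and $\mu$ never increases. So at most one iteration starts at a deep point of each piece.

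Every other point of a piece is within a factor $\Gamma$ of a finite positive endpoint of the piece. Each iteration at least halves $\mu$, so $O(\log\Gamma)=O(n\log(m\rho))$ iterations start at such points. There are at most $K(n+1)$ pieces. Lemma 4.2 gives the remaining claims. ▮

## 5 Two Nonzeros per Column

### 5.1 The Number of Polarized Intervals

We show that $K$ is polynomial when $A$ has at most two nonzeros per column. This fact, and the idea of covering all paths by a few dominating walks, come from [DKN+24], where much sharper bounds are obtained.

Consider a directed multigraph with $2n$ nodes and at most $4m$ arcs, together with the system

$$v\ge0,\qquad v_i\le\gamma_ev_j+\alpha_e+\beta_e\mu\quad\text{for each arc }e=(i,j), \tag{4}$$

where $\gamma_e>0$ and $\alpha_e,\beta_e\ge0$. For a walk $W=e_1\dots e_l$, let $g_h$ be the product of the gains of its first $h-1$ arcs. Define

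$$\gamma(W)=g_{l+1},\qquad\alpha(W)=\max_hg_h\alpha_{e_h},\qquad\beta(W)=\max_hg_h\beta_{e_h}.$$

The empty walk has $\gamma=1$ and $\alpha=\beta=0$.

**Lemma 5.1** *Among the walks with $l\ge1$ arcs from $i$ to $j$, the triples $(\gamma(W),\alpha(W),\beta(W))$ have at most $(4ml)^2$ minimal elements in the coordinatewise order.*

*Proof*: Let $W$ have a minimal triple. Call a walk from $i$ *admissible for $W$* if its $\alpha$ and $\beta$ are at most those of $W$. Each prefix of $W$ has the least gain among admissible walks with the same length and endpoint. Otherwise we could substitute a better prefix, decreasing $\gamma(W)$ without increasing $\alpha(W)$ or $\beta(W)$.

The *signature* of $W$ consists of a position and arc at which $\alpha(W)$ is attained, and a position and arc at which $\beta(W)$ is attained. It suffices to show that minimal walks $W,W'$ with the same signature have the same triple. Let the two positions be $h$ for $\alpha$ and $k$ for $\beta$. By symmetry assume that $h\le k$, and that the prefix gains satisfy $g_h\le g'_h$.

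If $g_k\le g'_k$, then $W$ is admissible for $W'$. The prefix property of $W'$ forces $g_h=g'_h$ and $g_k=g'_k$. So the two walks have equal $\alpha$ and $\beta$, and by minimality equal $\gamma$.

If $g_k>g'_k$, then $\beta(W')\le\beta(W)$. Follow $W$ for $h-1$ arcs and then continue along $W'$. The contributions of the second part are those of $W'$ multiplied by $g_h/g'_h\le1$, so this walk is admissible for $W$. Its gain before position $k$ is at most $g'_k<g_k$, contradicting the prefix property of $W$. ▮

**Lemma 5.2** *Let $F(\mu)$ be the maximum over (4) of a linear function of at most four variables, and suppose that it is finite for $\mu>0$. Then $F$ is within a factor $2n$ of the minimum of $m^{O(1)}$ affine functions of $\mu$ with nonnegative coefficients.*

*Proof*: Let $Q$ be the set of these variables. Let $\mathcal W$ contain the empty walks, and one walk for each minimal triple for all $i,j$ and $l\le2n$. Write $r_W=\alpha(W)+\beta(W)\mu$. Define $Y(\mu)\subseteq\mathbf R^Q_{\ge0}$ by the path and loop inequalities (cf. [Sho81])

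$$v_i\le\gamma(W)v_j+r_W, \tag{5}$$
$$v_i\le r_W+\gamma(W)\frac{r_C}{1-\gamma(C)}. \tag{6}$$

In (5), $W\in\mathcal W$ goes from $i\in Q$ to $j\in Q$. In (6), $W\in\mathcal W$ starts at $i\in Q$, and $C\in\mathcal W$ is a closed walk at the end of $W$ with $\gamma(C)<1$.

Chaining (4) along a walk from $i$ to $j$ gives $v_i\le\gamma(W)v_j+c_W$, where $c_W=\sum_hg_h(\alpha_{e_h}+\beta_{e_h}\mu)$. For walks with at most $2n$ arcs we have $r_W/2\le c_W\le2nr_W$. Hence $v_Q/(2n)\in Y(\mu)$ for every solution $v$ of (4).

Conversely, let $2v\in Y(\mu)$. Every walk is dominated by a minimal one, and $v\ge0$. So $v$ satisfies (5) and (6), with $c$ in place of $r$, for *all* walks with at most $2n$ arcs. We extend $v$ to a solution of (4).

Give a walk $W$ from $i\in Q$ the value $(v_i-c_W)/\gamma(W)$. Appending an arc $e$ applies the increasing map $z\mapsto(z-c_e)/\gamma_e$, which keeps nonpositive values nonpositive. Suppose that a walk of positive value is not simple. Then it begins with a simple path, of some value $z>0$, followed by a simple cycle $C$. We have $(1-\gamma(C))z\le c_C$, by (6) if $\gamma(C)<1$ and trivially otherwise. Thus traversing $C$ does not increase the value, and $C$ can be deleted.

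Let $\hat v_k$ be the maximum of zero and the values of all walks from $Q$ to $k$. We have just shown that only simple paths matter, so $\hat v$ is finite. It satisfies (4) by construction, and it agrees with $v$ on $Q$ by (5).

It follows that $F(\mu)$ is within a factor $2n$ of the maximum over $Y(\mu)$. This is a linear program with at most four variables and $m^{O(1)}$ constraints. Its dual has $m^{O(1)}$ basic feasible solutions, which do not depend on $\mu$. The value of each is an affine function of $\mu$ with nonnegative coefficients. ▮

**Theorem 5.3** *If (2) is regular and has at most two nonzeros per column, then $(0,\infty)$ is the union of $m^{O(1)}$ intervals that are $16m^2$-polarized.*

*Proof*: Let $x^*,s^*$ be optimal, fix a column $k$, and put

$$H(\mu)=\max\{s_k:\ s\text{ dual feasible},\ x^*_js_j\le\mu\text{ for all }j\}.$$

Orthogonality gives $x^{*T}s(\mu)+x(\mu)^Ts^*=m\mu$. So $s^*+(s(\mu)-s^*)/m$ is a candidate in this maximum. Conversely, every candidate $s$ has $x(\mu)^Ts=x(\mu)^Ts^*+x^{*T}s\le2m\mu$. Thus $s_k(\mu)\approx_{2m}H(\mu)$.

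Writing $s=s^*-A^Ty$, we see that $H(\mu)-s^*_k$ is the maximum of $-A_k^Ty$ subject to

$$A_j^Ty\le s^*_j\ \text{ for all }j,\qquad -A_j^Ty\le\mu/x^*_j\ \text{ whenever }x^*_j>0.$$

Each nontrivial constraint can be written as $\kappa\ell+\kappa'\ell'\le r$. Here $\kappa,\kappa'>0$, the *literals* $\ell,\ell'$ are among $\pm y_1,\dots,\pm y_n$ and may coincide, and $r$ is affine in $\mu$ with nonnegative coefficients. As in [HMNT93], introduce a variable $v_\ell\ge0$ for each literal and replace the constraint by

$$\kappa v_\ell\le\kappa'v_{-\ell'}+r,\qquad\kappa'v_{\ell'}\le\kappa v_{-\ell}+r.$$

This is a system of the form (4). A solution $y$ gives the solution $v_\ell=\max(\ell,0)$, and a solution $v$ gives the solution $y_i=(v_{y_i}-v_{-y_i})/2$. So the maximum of $-\sum_iA_{ik}(v_{y_i}-v_{-y_i})$ is within a factor 2 of $H(\mu)-s^*_k$.

Apply Lemma 5.2, add $s^*_k$, and replace each sum of two terms by their maximum. We find that $s_k(\mu)$ is within a factor $16mn$ of

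$$G(\mu)=\min_h\max(\alpha_h,\beta_h\mu),$$

where $h$ takes $m^{O(1)}$ values. The function $G$ is nondecreasing and $G(\mu)/\mu$ is nonincreasing. Hence each of the sets $\{G=\alpha_h\}$ and $\{G=\beta_h\mu\}$ is an interval, and these sets cover $(0,\infty)$. On each of them, $x_k(\mu)=\mu/s_k(\mu)$ is within a factor $16mn$ of a multiple of $\mu$ or of a constant. Take the common refinement over all $k$. ▮

### 5.2 Initialization and the Main Theorem

**Theorem 5.4** *There is a deterministic algorithm for problem (1), with arbitrary real data and finite capacities, that runs in time polynomial in $n$ and $m$ and uses the data only through sign tests of degree $O(n+m)$. It either reports infeasibility or returns an optimal solution and prices that prove its optimality. Each output number is a quotient of two explicitly written polynomials in the data.*

*Proof*: Write each column as $A_e=A'_e+A''_e$, where each part has at most one nonzero. Consider the program with nonnegative variables $x,x',z^+,z^-$ that minimizes $c^Tx+M\sum_i(z^+_i+z^-_i)$ subject to

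$$x+x'=u,\qquad A'x-A''x'+z^+-z^-=b-A''u. \tag{7}$$

It has full row rank and at most two nonzeros per column. Its solutions with $z^\pm=0$ are the solutions of (1). Add $\eta^k$ to the $k$th right-hand side and to the $k$th cost. We take $M$ sufficiently large, then $\eta>0$ sufficiently small, and then $\mu_0$ sufficiently large.

Every basic variable and every nonbasic reduced cost is a nonzero polynomial in $\eta$, and so is nonzero. To obtain a starting pair, let $x_e$ and $x'_e$ each be half of the perturbed capacity. Let $z^-_i=\mu_0/M$, and determine $z^+$ from (7). Give the row of arc $e$ the dual value $-2\mu_0/u_e$, and give the other rows the value 0. Both solutions are positive, and every product of a variable and its reduced cost is within a factor 2 of $\mu_0$. So the program is regular.

Take $\mu=\mu_0$, the label $u_e/2$ for $x_e$ and $x'_e$, and the label $\mu_0/M$ for $z^\pm_i$. By Lemma 2.3 this labeling is central enough for Algorithm Split. The basis formed by $x$ and $z^+$ is 1-balanced.

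By Theorems 4.4 and 5.3, the algorithm finds an optimal basis within a polynomial time bound that does not depend on the data or on $M,\eta,\mu_0$. By Lemma 2.2, each atom is a quotient of two explicit polynomials in these quantities. A comparison involves at most nine atoms. After clearing denominators and expanding, it becomes a constant number of sign tests of polynomial length and degree $O(n+m)$.

We keep $M,\eta,\mu_0$ symbolic. To evaluate a sign, order the monomials in these parameters by highest power of $\mu_0$, then by lowest power of $\eta$, and then by highest power of $M$. Return the sign of the first nonzero coefficient, which is found by sign tests on the data. Only finitely many polynomials can be written within the time bound, so some real values of the three parameters produce the same answers on all of them. The symbolic run is therefore a real run, and it halts within the bound.

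The final basic solutions are nonnegative in this symbolic order. So the basis remains optimal at $\eta=0$ for all large $M$. Its primal solution does not depend on $M$. If $z^\pm\ne0$, the optimal value grows without bound with $M$, and (1) is infeasible. Otherwise $x$ is optimal for (1).

In the latter case, the reduced costs are affine in $M$. A ratio test finds the least $M\ge0$ for which they are all nonnegative. Let $y$ be the dual values of the second group of rows in (7) at this $M$. Then $c_e-A_e^Ty$ is the reduced cost of $x_e$ minus that of $x'_e$, so $y$ proves optimality. Lemma 2.2 gives the form of the output. ▮

With Lemma 2.1 this answers the question of [GPT88].

**Corollary 5.5** *Fix the base $d^{1/q}$. If the gains, finite capacities, costs and price are compact numbers, then an exact optimal generalized circulation and optimal prices can be found in deterministic polynomial time. Each output number is a quotient of two compact sums. The same holds for every feasible instance of (1) whose data are compact sums.*

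*Remark*: Some form of sign test is unavoidable. Take one node besides the source, and price zero. Let arcs of capacity 1, cost 0 and gains $g_i$ enter this node, and let arcs of capacities $g'_j$ and cost $-1$ leave it. An optimal circulation saturates all the leaving arcs if and only if $\sum g_i\ge\sum g'_j$. So for other bases, such as $3/2$, Theorem 5.4 shows that the problem with costs is polynomial-time equivalent to finding signs of compact sums in that base.

## 6 The Optimal Value

Without costs, the optimal value is easy to read off. Join the source to a new source by an arc of gain 1 and large capacity; the value is the flow on this arc. With costs, the profit is a sum of fractions with many different denominators, and a common denominator may have exponentially many terms.

**Theorem 6.1** *Let $q=1$, let all gains be powers of $d$, and let the capacities, costs, price and a threshold $\tau$ be compact numbers. The sign of the optimal profit minus $\tau$ can be found in randomized polynomial time with bounded error.*

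*Proof*: Compute an optimal circulation by Corollary 5.5. By Lemma 2.2, each arc flow is a compact sum divided by $\pm d^a$, $\pm2d^a$ or $\pm d^a(1\pm d^{-l})$ with $l\ge1$. Use the identities $1/(1+z)=(1-z)/(1-z^2)$ and $1=(1-d^{-1})/(1-d^{-1})$. After multiplication by a positive compact number, the profit minus $\tau$ becomes

$$S=\sum_i\frac{r_id^{-a_i}}{1-d^{-l_i}}=\sum_{t\ge1}f(t)d^{-t},$$

with integers $r_i$ and positive integers $a_i,l_i$. Here $f(t)$ is the sum of the $r_i$ with $t\ge a_i$ and $t\equiv a_i\pmod{l_i}$. It is computable in polynomial time, and $|f(t)|\le W=\sum_i|r_i|$.

Define the integers $R_t=\sum_{k\le t}f(k)d^{t-k}$. Then

$$R_0=0,\qquad R_{t+1}=dR_t+f(t+1),\qquad|d^tS-R_t|\le W.$$

Once $|R_t|>W$, the absolute values increase forever, and $R_t$ has the sign of $S$. If $S=0$, this never happens. If $S\ne0$, clearing denominators gives $|S|\ge d^{-\max a_i-\sum l_i}$. So in that case it happens by

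$$t^*=\max_ia_i+\sum_il_i+\lceil\log_2(2W+1)\rceil.$$

We test whether $|R_t|\le W$ modulo a random prime, as in [Sch79]. The number $R_t$ is a sum of finite geometric series, so repeated doubling computes it modulo a prime in polynomial time. Take a prime larger than $2W+1$. If $|R_t|\le W$, then the residue of least absolute value is $R_t$ itself. Otherwise this residue lies in $[-W,W]$ only if the prime divides one of the $2W+1$ nonzero integers $R_t-j$, $|j|\le W$. For $t\le t^*$ each of these has $O(t^*+\log W)$ prime factors. A random prime with polynomially many bits therefore fails with exponentially small probability.

If $|R_{t^*}|\le W$, report $S=0$. Otherwise use binary search to find the last $t$ with $|R_t|\le W$. Recover $R_t$ from its residue, and report the sign of $R_{t+1}$. ▮

## 7 General Compact Programs

In this section $\omega=2$. We use the following result of [Ope26], which builds on [SF26]. See [Fea26] for an exposition, and [LXF26, Lemma 4] for the form stated here.

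**Theorem 7.1** *Let $f:[-1,1]^k\to[-1,1]^k$ be nonexpansive in the maximum norm, and let an oracle evaluate $f$ at dyadic points to any requested accuracy. A point $z$ with $\|f(z)-z\|_\infty\le2^{-\ell}$ can be found in time polynomial in $k$ and $\ell$, requesting polynomially many bits.*

The idea of solving a linear program by searching for a diagonal scaling, with the data entering through minors, is also from [Ope26]. We adapt it to compact input.

**Theorem 7.2** *For input consisting of compact sums in base 2, the following problems are equivalent under polynomial-time Turing reductions:*

1. *finding the sign of a determinant;*
2. *deciding whether $Ax=b$, $x\ge0$ is feasible;*
3. *the same, with at most three nonzeros per column;*
4. *finding the support of an optimal vertex of (2), or reporting that there is none.*

*Proof*: To reduce 2 to 3, make a copy of each variable for each row, and join the copies by a chain of equations. To reduce 4 to 2, write down the primal and dual constraints together with $c^Tx=b^Ty$. Then fix primal variables to zero, one at a time, whenever feasibility is preserved. The converse reductions are immediate.

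To reduce 1 to 2, note that a square matrix $C$ is nonsingular if and only if all the systems $Cx=e_j$ are solvable. If so, feasibility tests give the signs of the coordinates of $C^{-1}e_1$. Some coordinate is nonzero. Up to a known sign, it is a minor of order one less divided by $\det C$, and we recurse on that minor.

It remains to reduce 2 to 1. Let $X$ be the kernel of $[-b\ \ A]$, with $k$ coordinates numbered from 0. We can compute an integer $L$ of polynomial bit length such that all nonzero minors have absolute value between $2^{-L/2}$ and $2^{L/2}$. By Farkas' lemma and Cramer's rule, exactly one of the following holds.

- The system is feasible, and some $x^*\in X$ has $0\le x^*\le1$ and $x^*_0\ge2^{-L}$.
- The system is infeasible, and some $y\in X^\perp$ has $0\le y\le2^L$ and $y_0=1$.

For $z\in\mathbf R^k$ define

$$\phi_i(z)=\max\{x_i:\ x\in X,\ -2^{z_j}/(4k)\le x_j\le2^{z_j}\text{ for all }j\},$$
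$$\Phi_i(z)=\max(\log_2\phi_i(z),\ z_i-1).$$

The map $\Phi$ is monotone and commutes with adding a constant to all coordinates, so it is nonexpansive. Also $z-1\le\Phi(z)\le z$. Let $\Lambda=4L+2k+10$. Then $(1-1/\Lambda)\Phi$ is a contraction of $[-\Lambda,0]^k$ into itself. Let $z^*$ be its fixed point.

In the feasible case the contraction preserves the nonempty closed set $\{z:2^z\ge x^*\}$. Hence $z^*_0\ge-L$.

In the infeasible case let $S=\{i:z^*_i\ge-(\Lambda-1)/2\}$. For $i\in S$ we have $\Phi_i(z^*)\ge z^*_i-1/2$, and so $\phi_i(z^*)\ge2^{z^*_i}/2$. Let $x\in X$ be the sum of the maximizers for all $i\in S$. Then $x_i\ge2^{z^*_i}/4$ on $S$, and $x_j\ge-2^{-(\Lambda-1)/2}/4$ elsewhere. If $z^*_0\ge-L-3$, then $0\in S$ and

$$0=4x^Ty\ge2^{-L-3}-k2^{L-(\Lambda-1)/2}>0,$$

a contradiction. Thus $z^*_0<-L-3$.

A point that the contraction moves by at most $1/\Lambda$ is within distance 1 of $z^*$, and so decides feasibility. After rescaling the cube, Theorem 7.1 finds such a point, provided that we can evaluate $\Phi$.

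To evaluate $\Phi(z)$, multiply column $j$ by $2^{\lfloor z_j\rfloor}$. Perform Gaussian elimination implicitly, pivoting in each row on an entry of largest absolute value and discarding dependent rows. The resulting triangular system has unit diagonal and entries at most 1 in absolute value, so the final tableau has entries at most $2^k$. Each choice of a pivot, and each bisection step on a tableau entry, compares two determinants that differ in one column. By linearity this takes a constant number of determinant signs.

Now $\phi_i(z)/2^{\lfloor z_i\rfloor}$ is the value of a linear program in the nonbasic variables. All its upper and lower bounds lie between $1/(4k)$ and 2 in absolute value, and the origin is feasible. If the coefficients are changed by $\delta$, then shrinking a solution by a factor $1-O(k^2\delta)$ restores feasibility, so the value changes by $O(k^2\delta)$. We may therefore round the coefficients and solve an ordinary rational program. Because of the truncation at $z_i-1$, this gives $\Phi_i(z)$ to the requested accuracy. ▮

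Problem 1 contains identity testing for a symbolic determinant of order $k$ whose entries are integer affine forms. Substitute $2^{a(k+1)^j}$ for the $j$th indeterminate, where $2^a$ exceeds the sum of the absolute values of the coefficients of the determinant. The result is zero only if the determinant vanishes identically. So extending Corollary 5.5 to three nonzeros per column would derandomize this test, and would imply circuit lower bounds [KI04].

Theorem 7.2 does not yield Corollary 5.5. Its passage from optimization to feasibility adds the dense row $c^Tx=b^Ty$, and Lemma 2.2 then fails. The new minors include differences of objective values, of the kind that required randomization in Section 6.

## 8 Conclusions

We have shown that generalized circulations with costs can be found exactly in polynomial time when the gains are given by integer logarithms to a fixed base $d^{1/q}$. Two facts are responsible. The central path of any regular linear program can be followed by comparing products of boundedly many tableau entries, in time polynomial in the size of the program and the number of polarized intervals. For generalized networks, these entries are short quotients and the number of intervals is polynomial.

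Several questions remain. We find an optimal circulation deterministically, but we need randomness to compare its profit with a threshold. Can Theorem 6.1 be derandomized? Our running time is a polynomial of high degree, and the recentering step is numerical. An augmenting path algorithm that uses only sign tests would be closer to the methods of [GPT88] and might be much faster. Finally, for other bases and for general linear programs, our results leave two purely arithmetic questions: the sign of a compact sum, and the sign of a compact determinant.
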